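\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{A short convergence proof of the Newton-Shamanskii iteration for M/G/1-type Markov chains with drift $\rho\neq1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be the minimal nonnegative solution of $X=\sum_{v=0}^N A_vX^v$, where the blocks $A_v$ are nonnegative, their sum is irreducible and stochastic, and the drift satisfies $\rho\neq1$. P.-C.~Guo showed that the Newton-Shamanskii iteration increases to $G$ from any initial guess between $0$ and $G$ that has a nonnegative residual and satisfies an $M$-matrix condition. His proof rests on a theorem of Latouche about the derivative at $G$. We give a short proof that uses neither that theorem nor the $M$-matrix condition. One first-order inequality shows both that the linear equations of the iteration are uniquely solvable and that the iterates increase to $G$. Only textbook facts about nonnegative matrices are quoted.

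\vspace{2mm}\noindent\textbf{Keywords}: M/G/1-type Markov chains, Newton-Shamanskii iteration, Minimal nonnegative solution, Monotone convergence.
\end{abstract}

\section{Introduction}

We begin with notation. Inequalities between matrices or vectors are entrywise, and a strict inequality is strict in every entry. We write $e$ for the column vector of ones, $I$ for the identity, and $r(\cdot)$ for the spectral radius.

Away from its boundary, an M/G/1-type Markov chain moves from level $\ell$ to level $\ell+v-1$ according to a nonnegative block $A_v\in\mathbb{R}^{m\times m}$, $0\le v\le N$. Its analysis depends on the minimal nonnegative solution $G$ of
\begin{equation}\label{eq}
X=F(X),\qquad F(X)=\sum_{v=0}^N A_vX^v;
\end{equation}
see \cite{Neuts}. As in \cite{Guo}, we assume throughout that $A=\sum_{v=0}^N A_v$ is irreducible and stochastic, and that the drift
\begin{equation}\label{drift}
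\rho=p^T\beta,\qquad \beta=\sum_{v=1}^N vA_ve,
\end{equation}
satisfies $\rho\neq1$. Here $p$ is the stationary probability vector of $A$.

Newton's method for such equations was analyzed by Latouche \cite{Latouche} and given a fast implementation by P\'erez, Telek and Van Houdt \cite{PTV}. The Newton-Shamanskii iteration keeps each derivative for several steps. Its monotone convergence was proved by C.-H.~Guo for $M$-matrix Riccati equations \cite{CHGuo}, and by P.-C.~Guo for quasi-birth-death processes \cite{GuoQBD} and for Eq.~\eqref{eq} \cite[Theorem~5.2]{Guo}. The last proof treats a Newton step by second-order Taylor expansions, compares a step with an older derivative to the Newton step, and carries an $M$-matrix property through an induction. The hard point, that the derivative stays invertible all the way up to $G$, is quoted there from \cite{Latouche}.

First-order arguments for monotone Newton iterations are classical \cite[Chapter~13]{OR}. The closest versions known to us are those of Esparza, Kiefer and Luttenberger for polynomial systems with nonnegative coefficients \cite[Theorem~4.1]{EKL} and of Poloni for quadratic equations \cite[Theorem~13]{Poloni}. Both concern Newton's method started at zero. Both also assume that the minimal solution is strictly positive, whereas $G$ may have zero entries.

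In this paper we prove the theorem of \cite{Guo} in full, including invertibility. The drift condition provides a compact set of matrices that $F$ maps strictly away from its upper boundary. If $F'$ had spectral radius at least one at a point between $0$ and $G$, a Perron eigenvector would lead from $G$ to that boundary through matrices with $X\le F(X)$, which is impossible. The argument is the same for $\rho<1$ and $\rho>1$. It needs no second derivative, no comparison with Newton's method and no theory of $M$-matrices.

The separate ingredients are known. Inequality \eqref{tangent} and the comparison with the iterates $F^k(0)$ are used as in \cite[Lemma~2.3 and Theorem~4.1]{EKL}. Lemma~\ref{weight} is a form of the familiar fact that the Perron root of $\sum_v z^vA_v$ has slope $\rho$ at $z=1$ \cite{Neuts}, and the correction vector in its proof also underlies the martingale in \cite[Proposition~6]{BKK}. Invariant sets like ours are used in \cite[Section~4]{Poloni} to show that a solution exists, and following a ray to a boundary is a standard device of Perron-Frobenius theory. Our contribution is to combine these into the short proof of Lemma~\ref{radius}, which replaces the appeal to \cite{Latouche}.

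Section~2 recalls the iteration, Section~3 contains the proof, and Section~4 concludes.

\section{Newton-Shamanskii Iteration}

The Fr\'echet derivative of $F$ at $Z$ is the linear map
\begin{equation}\label{L}
L_Z(H)=\sum_{v=1}^N\sum_{j=0}^{v-1}A_vZ^jHZ^{v-1-j}.
\end{equation}
With the columns of $H$ stacked into a vector, $L_Z$ is the matrix $\sum_{v,j}(Z^{v-1-j})^T\otimes A_vZ^j$, which is nonnegative when $Z\ge0$.

Choose an initial guess $G_0$ and positive integers $n_0,n_1,\dots$. For $k=0,1,\dots$, the Newton-Shamanskii iteration for $F(X)-X=0$ sets $G_{k,0}=G_k$, solves
\begin{equation}\label{NS}
(I-L_{G_k})(G_{k,s}-G_{k,s-1})=F(G_{k,s-1})-G_{k,s-1},\qquad s=1,\dots,n_k,
\end{equation}
and takes $G_{k+1}=G_{k,n_k}$. The choice $n_k=1$ for all $k$ gives Newton's method.

\section{Convergence Analysis}

\subsection{Preliminary}

We use two textbook facts about a square matrix $B\ge0$. First, $r(B)$ is an eigenvalue of $B$ with a nonnegative eigenvector \cite[Theorem~8.3.1]{HJ}. Second, if $r(B)<1$, then $(I-B)^{-1}=\sum_{n\ge0}B^n\ge0$.

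The map $F$ preserves order on nonnegative matrices. Moreover, the telescoping identity $Y^v-X^v=\sum_{j=0}^{v-1}Y^j(Y-X)X^{v-1-j}$ gives
\begin{equation}\label{tangent}
F(X)+L_Z(Y-X)\le F(Y)\qquad\text{whenever } 0\le Z\le X\le Y.
\end{equation}
The drift condition enters only through the next lemma.

\begin{lemma}\label{weight}
There are a number $z>0$ and a vector $u>0$ with $\sum_{v=0}^N z^vA_vu<zu$.
\end{lemma}

\begin{proof}
Since $A$ is irreducible and stochastic, the range of $I-A$ consists of the vectors orthogonal to $p$. By \eqref{drift}, there is therefore a vector $w$ with $(I-A)w=\beta-\rho e$. For $z=1+\varepsilon$ and $u=e+\varepsilon w$,
\[
zu-\sum_{v=0}^N z^vA_vu=\varepsilon(e+w-Aw-\beta)+O(\varepsilon^2)=\varepsilon(1-\rho)e+O(\varepsilon^2).
\]
Take a sufficiently small $\varepsilon\neq0$ with the sign of $1-\rho$.
\end{proof}

Fix such $z$ and $u$, and let
\[
K=\{X\in\mathbb{R}^{m\times m}: X\ge0,\ Xu\le zu\}.
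\]
This set is compact because $u>0$. Each $X\in K$ satisfies $X^vu\le z^vu$ for all $v$, so
\begin{equation}\label{strict}
F(X)u<zu\qquad\text{for all } X\in K.
\end{equation}
In particular, the iterates $0,F(0),F^2(0),\dots$ stay in $K$. They increase, and they lie below every nonnegative solution of \eqref{eq}. Their limit is thus the minimal nonnegative solution:
\begin{equation}\label{limit}
\lim_{k\to\infty}F^k(0)=G\in K.
\end{equation}

\begin{lemma}\label{radius}
If $0\le Z\le G$, then $r(L_Z)<1$. Hence $(I-L_Z)^{-1}$ exists and is nonnegative.
\end{lemma}

\begin{proof}
Otherwise a nonnegative eigenvector for $r(L_Z)$ gives a nonzero matrix $H\ge0$ with $L_Z(H)\ge H$. Since $K$ is compact and contains $G$, there is a largest $t\ge0$ such that $X=G+tH$ belongs to $K$. By \eqref{tangent},
\[
X\le F(G)+L_Z(tH)\le F(X).
\]
Now \eqref{strict} gives $Xu<zu$. So $t$ can be increased without leaving $K$, a contradiction.
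\end{proof}

\subsection{Monotone convergence}

We first consider a single step, with the derivative taken at any nonnegative matrix below the current iterate.

\begin{lemma}\label{step}
Let $0\le Z\le X\le G$ and $X\le F(X)$. Then $Y=X+(I-L_Z)^{-1}(F(X)-X)$ is well defined and satisfies
\[
X\le F(X)\le Y\le F(Y)\le G.
\]
\end{lemma}

\begin{proof}
Inequality \eqref{tangent} gives $F(X)+L_Z(G-X)\le G$, and so
\[
0\le F(X)-X\le(I-L_Z)(G-X).
\]
Applying the nonnegative inverse from Lemma~\ref{radius}, we get $0\le Y-X\le G-X$. The definition of $Y$ can be written as $Y=F(X)+L_Z(Y-X)$. Hence $Y\ge F(X)$, and $Y\le F(Y)$ by \eqref{tangent}. Finally, $F(Y)\le F(G)=G$.
\end{proof}

\begin{theorem}\label{main}
Let $A_0,\dots,A_N$ be nonnegative matrices whose sum is irreducible and stochastic, and let $\rho\neq1$. Suppose that
\begin{itemize}
\item[(i)] $F(G_0)-G_0\ge0$;
\item[(ii)] $0\le G_0\le G$.
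\end{itemize}
Then, for any positive integers $n_0,n_1,\dots$, each equation \eqref{NS} has a unique solution, $G_k\le G_{k+1}\le G$ for all $k\ge0$, and $\lim_{k\to\infty}G_k=G$.
\end{theorem}

\begin{proof}
Suppose that $0\le G_k\le G$ and $G_k\le F(G_k)$, as is the case for $k=0$. Apply Lemma~\ref{step} with $Z=G_k$ to $X=G_{k,0},\dots,G_{k,n_k-1}$ in turn; each application supplies the hypotheses of the next. All these steps are uniquely defined, and
\[
G_k\le F(G_k)\le G_{k,1}\le\dots\le G_{k,n_k}=G_{k+1}\le F(G_{k+1})\le G.
\]
By induction, this holds for every $k$. From $G_0\ge0$ and $G_{k+1}\ge F(G_k)$ we obtain $F^k(0)\le G_k\le G$, so $G_k\to G$ by \eqref{limit}.
\end{proof}

Theorem~5.2 of \cite{Guo} assumes (i), (ii) and, in addition, that $I-L_{G_0}$ is a nonsingular $M$-matrix, that is, $r(L_{G_0})<1$. It is therefore contained in Theorem~\ref{main}. By Lemma~\ref{radius}, the additional assumption follows from (ii), and the case $Z=G$ of that lemma is the result which \cite[Theorem~5.1]{Guo} quotes from \cite{Latouche}.

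The assumption $\rho\neq1$ cannot simply be omitted, even if the $M$-matrix condition on $G_0$ is kept. For $N=2$ and
\[
A_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad A_1=0,\qquad A_2=\begin{bmatrix}0&0\\1&0\end{bmatrix},
\]
we have $\rho=1$ and $G=A_0$. The guess $G_0=0$ satisfies (i) and (ii), has $L_{G_0}=0$, and yields $G_1=G$. But $L_G(A_2)=A_2(A_2A_0+A_0A_2)=A_2$, so the next linear equation is singular.

\section{Conclusions}

For an M/G/1-type chain with finitely many blocks, an irreducible stochastic matrix $A$ and $\rho\neq1$, the Newton-Shamanskii iteration increases to $G$ from every $G_0$ with $0\le G_0\le G$ and $G_0\le F(G_0)$, in particular from zero. The proof rests on two inequalities: \eqref{tangent} controls each step, and together with \eqref{strict} it shows that each step is well defined.

\end{document}
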